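# The Approximation Threshold of Sparse Diagonal CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse diagonal Canonical Correlation Analysis (CCA) asks for sparse unit vectors $u,v$ that maximize $u^\top Av$, where $A$ is the cross-covariance matrix of two sets of variables. We determine how well this problem can be approximated in polynomial time when $u$ and $v$ may use fixed fractions $\delta_x$ and $\delta_y$ of the variables.

For every pair of fractions we give a variational formula for a constant $\alpha_\star$. A polynomial-time algorithm achieves ratio $\alpha_\star-\epsilon$ on all inputs, with no assumption on the spectrum. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves $\alpha_\star+\epsilon$. With $\delta=\delta_x\delta_y$, the threshold has order $\sqrt{\delta\ln(e/\delta)}$. It follows that, at small fractions, sparse CCA is strictly harder to approximate than sparse PCA. We also show that the SpanCCA algorithm of Asteris et al., at constant rank and with a modified last step, is within a factor $5$ of the threshold at every sparsity level.

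## 1 Introduction

Studies in neuroimaging and genomics often record two large sets of measurements on the same subjects. The analyst then looks for a subset of each that varies together with the other. A standard formulation (Witten et al., 2009; Asteris et al., 2016) takes the $m\times n$ cross-covariance matrix $A$ and solves

$$
\mathrm{OPT}=\max_{u\in\mathcal U,\ v\in\mathcal V}u^\top Av. \tag{1}
$$

Here $\mathcal U$ and $\mathcal V$ are the sets of unit vectors with at most $s_x$ and $s_y$ nonzero entries.

Sparsity is commonly set as a percentage. The brain imaging study of Asteris et al., for example, keeps 15% of each view. We therefore fix rational numbers $\delta_x,\delta_y\in(0,1]$ and consider inputs for which $s_x=\delta_xm$ and $s_y=\delta_yn$ are integers. We write $\delta=\delta_x\delta_y$. An algorithm has *ratio* $\alpha$ if, on every input, it returns a feasible pair of value at least $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$.

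Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Let $\mathsf P_{\mathcal U}$ keep the $s_x$ entries of largest magnitude and normalize, and define $\mathsf P_{\mathcal V}$ likewise. Applying $\mathsf P_{\mathcal U}$ to a leading left singular vector and setting $v=\mathsf P_{\mathcal V}(A^\top u)$ shows that

$$
\sqrt\delta\,\sigma_1\le \mathrm{OPT}\le\sigma_1, \tag{2}
$$

and gives ratio $\sqrt\delta$.

The SpanCCA algorithm of Asteris et al. searches the leading $r$-dimensional singular subspace. It returns value $\mathrm{OPT}-\epsilon\sigma_1-2\sigma_{r+1}$ in time exponential in $r$. This bound says nothing when the spectrum is flat, and it leaves two questions open. What is the best guarantee of any efficient algorithm? And is the bilinear problem (1) really harder than its positive semidefinite special case, sparse PCA?

### 1.1 Our contributions

We answer both questions. Our only complexity assumption is the randomized Exponential Time Hypothesis (ETH): bounded-error algorithms for 3-SAT need time exponential in the number of clauses.

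**The exact threshold.** For all $\delta_x,\delta_y$, the supremum of the ratios achievable in polynomial time is the constant $\alpha_\star$ of Definition 3 (Theorems 1 and 2).

**Its size.** Unconditionally,

$$
\tfrac12\sqrt{\delta\ln(e/\delta)}\ \le\ \alpha_\star\ \le\ \sqrt{2e\,\delta\ln(e/\delta)}
$$

(Theorem 3). A small change to SpanCCA attains the lower bound, up to $\epsilon$, at constant rank (Theorem 4).

**A separation from sparse PCA.** When a fraction $\lambda\to0$ of the variables is kept, sparse PCA admits ratio $\Omega(\lambda\ln(1/\lambda))$. The threshold for sparse CCA is only $\Theta(\lambda\sqrt{\ln(1/\lambda)})$.

The main technical tool is Lemma 5. It extends a substitution of highly entangled Hermite polynomials for Gaussian variables to an isometry that nearly preserves the law of *every* low-degree polynomial. Sparsity is a property of the law of a vector's entries, so this gives a reduction that respects the cardinality constraints with no loss in the ratio.

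### 1.2 Related Work

Chan et al. (2016) proved that thresholding has ratio $s/n$ for sparse PCA, and that some ratio below $1$ is NP-hard. Under the Small-Set Expansion Hypothesis they ruled out any constant ratio independent of $s/n$. Li and Xie (2021) proved the ratios $\sqrt{s_xs_y/(mn)}$ and $1/\sqrt{\min(s_x,s_y)}$ for (1). Lower bounds from planted clique concern vanishing fractions (Gao et al., 2017; Tang et al., 2026). Bhattiprolu et al. (2021) study which norms admit some constant ratio. None of these works identifies the threshold at a given sparsity fraction.

For bilinear maximization over the cube, Raghavendra and Steurer (2009) showed under the Unique Games Conjecture that the threshold is given by Grothendieck's constant. Naor and Regev (2014) showed that Krivine-type rounding attains it. Our pairing of Gaussian rounding rules with Hermite-diagonal test operators follows that line of work.

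Global cardinality constraints have been an obstacle to such exact results. Low-correlation relaxations handle them algorithmically (Barak et al., 2011; Raghavendra and Tan, 2012), and we use that idea. The corresponding hardness theorem for Boolean constraint satisfaction (Ghoshal and Lee, 2023) assumes Small-Set Expansion and loses logarithmic factors in the fraction. Such a loss would conceal the separation proved here.

Our reduction starts from the theorem of Harrow and Montanaro (2013) on product states, as did that of Barak et al. (2012) for the $2\to4$ norm. Proving hardness through a linear embedding of normed spaces is in the spirit of Briët et al. (2015). It is known that a single highly entangled Hermite polynomial is nearly Gaussian (Nualart and Peccati, 2005; De and Servedio, 2014). The bilinear problem requires control of all polynomials in these variables at once. Our construction was suggested by the observation in physics that strongly entangled pairs behave like elementary bosons (Law, 2005).

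## 2 RoundCCA: An Optimal Algorithm for Sparse Diagonal CCA

We first explain where the threshold comes from, then state the guarantees and analyze the algorithm. We treat real arithmetic, convex programs and matrix functions as exact. All estimates have constant slack, so polynomial precision suffices.

### 2.1 Intuition

**Subspace search.** Enumeration can fix a constant number of linear statistics of the optimal pair. This is the mechanism behind SpanCCA.

**Residual uncertainty.** After a suitable enumeration, a relaxation describes each coordinate by a mean and a variance. The fluctuations of most pairs of coordinates are nearly uncorrelated. The relaxation treats each fluctuation as if it came from the decision to include or exclude that variable.

**Proposed method.** We sample Gaussians with the prescribed correlations and apply a function to each coordinate. Low correlation makes the size of the support predictable. The constant $\alpha_\star$ measures the loss under the best choice of functions.

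### 2.2 Overview and Guarantees

The space $\mathbb R^d$ carries the standard Gaussian measure, and $\Pi_k$ is the projection onto Hermite polynomials of degree $k$. A random variable $f$ is *$\lambda$-sparse* if $\|f\|_2\le1$ and $\Pr[f\ne0]\le\lambda$.

**Definition 1.** A *$\lambda$-profile* is a finite set $\Omega$ of types, with positive rational probabilities $\pi_a$ and numbers $\rho_a\in\mathbb R$, $p_a\in[0,1]$, such that

$$
\sum_a\pi_a\rho_a^2\le1,\qquad\sum_a\pi_ap_a\le\lambda .
$$

We put $\mu_a=\rho_a\sqrt{p_a}$ and $\tau_a=\rho_a\sqrt{1-p_a}$.

A variable that equals $\rho_a/\sqrt{p_a}$ with probability $p_a>0$, and is zero otherwise, has mean $\mu_a$ and variance $\tau_a^2$. A *pair of profiles* consists of a $\delta_x$-profile and a $\delta_y$-profile. We mark the second with primes.

**Definition 2.** For square-integrable $f$ on $\Omega\times\mathbb R^d$ and $g$ on $\Omega'\times\mathbb R^d$, let $R_k(f,g)$ be the matrix with entries $\langle f(a,\cdot),\Pi_kg(b,\cdot)\rangle$. We call $(f,g)$ a *rule* if $f$ is $\delta_x$-sparse and $g$ is $\delta_y$-sparse. The dimension $d\ge 1$ is arbitrary.

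**Definition 3.** A *test* is a pair of profiles together with real $\Omega\times\Omega'$ matrices $\Lambda_0,\dots,\Lambda_J$, where $J\ge1$. Put $\mathsf B(f,g)=\sum_{k\le J}\langle\Lambda_k,R_k(f,g)\rangle$. The *Gaussian value* and the *hidden value* of the test are

$$
\mathsf G=\sup_{\text{rules }(f,g)}\mathsf B(f,g),\qquad
\mathsf H=\mu^\top\Lambda_0\mu'+\tau^\top\Lambda_1\tau' .
$$

The threshold is

$$
\alpha_\star=\alpha_\star(\delta_x,\delta_y)=\inf\{\mathsf G/\mathsf H:\ \text{tests with }\mathsf H>0\}.
$$

Taking one type on each side, with $\rho=1$, $p=0$, $J=1$, $\Lambda_0=0$ and $\Lambda_1=1$, shows that $0\le\alpha_\star\le1$.

> **Algorithm 1: RoundCCA**
>
> **Input:** $A$ and constants $\eta,\kappa,T$.
>
> 1. Compute a low-correlation solution of relaxation (3) (Lemma 1).
> 2. Extract a pair of profiles, weights $\omega_i$, types $a_i$ and unit vectors $\xi_i$ (Lemma 2).
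> 3. Repeat $T$ times:
>    - Draw a rule $(f,g)$ from the table for these profiles (Lemma 3).
>    - Draw a standard Gaussian matrix $G$ with $d$ rows.
>    - Set $\tilde u_i=\sqrt{\omega_i}\,f(a_i,G\xi_i)$, then $u=\mathsf P_{\mathcal U}(\tilde u)$ and $v=\mathsf P_{\mathcal V}(A^\top u)$.
> 4. Return the best pair.

**Theorem 1.** *For all $\delta_x,\delta_y$ and $\epsilon>0$, there is a randomized polynomial-time algorithm for (1) with ratio $\alpha_\star-\epsilon$.*

**Theorem 2.** *Assume randomized ETH. For all $\delta_x,\delta_y$ and $\epsilon>0$, no randomized polynomial-time algorithm for (1) has ratio $\alpha_\star+\epsilon$.*

The algorithm in Theorem 1 is RoundCCA, except that we use SpanCCA when one dimension is bounded by a constant. Its tables depend only on $\delta_x,\delta_y,\epsilon$ and are part of the program. Theorem 2 is proved in Appendix A.

### 2.3 Analysis

Index the rows by a set $I$ and the columns by a disjoint set $I'$. The relaxation has variables $z$, $Z$ and $p$, indexed by $I\cup I'$:

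$$
\begin{aligned}
\max\ &\sum_{i\in I,\,j\in I'}A_{ij}Z_{ij}\\
\text{s.t. }\ &Z\succeq zz^\top,\quad z_i^2\le p_iZ_{ii},\quad 0\le p_i\le1,\\
&\sum_{I}Z_{ii}\le1,\quad\sum_{I'}Z_{jj}\le1,\quad\sum_Ip_i\le s_x,\quad\sum_{I'}p_j\le s_y .
\end{aligned}\tag{3}
$$

This program is convex. An optimal pair $z_\star=(u_\star,v_\star)$ gives a feasible point of value OPT, with $Z=z_\star z_\star^\top$ and $p$ the indicator of the support.

**Lemma 1.** *For fixed $\kappa>0$, one can find in polynomial time a feasible point of (3) with value at least $\mathrm{OPT}-\kappa\sigma_1$ and with $\|Z-zz^\top\|_F\le\kappa$.*

*Proof.* Try all multiples $\nu$ of $\kappa\sigma_1$ in $[0,\sigma_1]$. One of them lies in $[\mathrm{OPT}-\kappa\sigma_1,\mathrm{OPT}]$, and we analyze that one. Given a center $c$, initially $0$, minimize the Frobenius norm of

$$
M=Z-zc^\top-cz^\top+cc^\top=(Z-zz^\top)+(z-c)(z-c)^\top
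$$

over feasible points of value at least $\nu$. This is a convex problem. If $\|M\|_F\le\kappa$, record the point. It satisfies the required bound because $0\preceq Z-zz^\top\preceq M$. Otherwise branch to the centers $c\pm(\kappa/5)e$, where $e$ ranges over an orthonormal eigenbasis of $M$. Stop at depth $\lceil50/\kappa^2\rceil$ and return the best recorded point.

Suppose $\|z_\star-c\|^2\le2$, as is true at the root, and $\|M\|_F>\kappa$. First-order optimality, applied to the point given by $z_\star$, yields

$$
(z_\star-c)^\top M(z_\star-c)\ge\|M\|_F^2>\kappa^2 .
$$

Also $\operatorname{tr}M\le(\sqrt2+\|c\|)^2\le18$. Hence some $e$ has $|\langle e,z_\star-c\rangle|>\kappa/5$, and one child lowers $\|z_\star-c\|^2$ by more than $\kappa^2/25$. Following such children, we record a point within the depth limit. ∎

We will use the following inequality for vectors $x_i,y_j$. It follows by applying the operator norm bound in each coordinate.

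$$
\Big|\sum_{i,j}A_{ij}\langle x_i,y_j\rangle\Big|\le\sigma_1\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}. \tag{4}
$$

**Lemma 2.** *For each rational $\eta\in(0,1/6)$ there is a finite family of pairs of profiles with the following property. From the point of Lemma 1, one can compute a pair in the family and, for each $i\in I\cup I'$, a weight $\omega_i$, a type $a_i$ and a unit vector $\xi_i$, such that:*

1. *For $i\in I$ we have $\omega_i\ge(1-2\eta)/m$, and $\sum_{i\in I:\,a_i=a}\omega_i\le\pi_a$ for every $a\in\Omega$.*
2. *$\sum_{i,i'\in I}|\langle\xi_i,\xi_{i'}\rangle|\le m+m^2\kappa/\eta$.*
3. *There are vectors $\xi_i^\circ$ with $\|\xi_i^\circ\|^2\le1-\eta$ and $\langle\xi_i,\xi_j\rangle=\langle\xi_i^\circ,\xi_j^\circ\rangle$ for all $i\neq j$.*
4. *$\displaystyle\sum_{i\in I,j\in I'}A_{ij}\sqrt{\omega_i\omega_j}\,\big(\mu_{a_i}\mu'_{a_j}+\tau_{a_i}\tau'_{a_j}\langle\xi_i,\xi_j\rangle\big)\ge\mathrm{OPT}-O(\kappa+\sqrt\eta)\sigma_1$.*

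*Items 1 and 2 also hold for the columns.*

*Proof.* We describe the construction for rows. Columns are treated in the same way.

Decrease $p_i$ to $z_i^2/Z_{ii}$, with $0/0=0$. Choose $t_i=\pm\sqrt{Z_{ii}}$ so that $z_i=t_i\sqrt{p_i}$. The matrix $C=Z-zz^\top$ is positive semidefinite, and $C_{ii}=t_i^2(1-p_i)$. So $Z$ is the Gram matrix of vectors

$$
y_i=t_i\big(\sqrt{p_i},\ \sqrt{1-p_i}\,\gamma_i\big),\qquad\|\gamma_i\|=1 .
$$

Set $\omega_i=(1-2\eta)/m+\eta\delta_xt_i^2$. Let $\Omega$ consist of all pairs $(\rho,p)$ of multiples of $\eta$ with $|\rho|\le(\eta\delta_x)^{-1/2}$ and $0\le p\le1$. The type $a_i$ is the pair $\big((1-\eta)t_i/\sqrt{\omega_i},\ p_i\big)$ with both entries rounded toward zero. Then

$$
\sum_i\omega_i\le1-\eta,\qquad\sum_i\omega_i\rho_{a_i}^2\le1-\eta,\qquad\sum_i\omega_ip_{a_i}\le(1-\eta)\delta_x .
$$

Round the total weight of each type up to a positive point of a fixed rational grid. If the grid is fine enough in terms of $\eta$ and $\delta_x$, the three sums stay below $1$, $1$ and $\delta_x$. Give the remaining probability to the type $(0,0)$. The result is one of finitely many $\delta_x$-profiles, and item 1 holds.

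Let the $e_i$, for $i\in I\cup I'$, be new orthonormal directions. Set $\xi_i=\sqrt{1-\eta}\,\gamma_i+\sqrt\eta\,e_i$ if $C_{ii}\ge\eta/m$, and $\xi_i=e_i$ otherwise. Deleting the $e_i$ component gives item 3. For distinct rows, $|\langle\xi_i,\xi_{i'}\rangle|\le m|C_{ii'}|/\eta$. Since $\sum_{i,i'\in I}|C_{ii'}|\le m\kappa$, item 2 follows.

Finally, let $\hat y_i=\sqrt{\omega_i}(\mu_{a_i},\tau_{a_i}\xi_i)$. It differs from $y_i$ in three ways:

- Changing $t_i$ contributes $O(\eta^2)$ to $\sum_i\|y_i-\hat y_i\|^2$.
- Rounding $p_i$ changes each square root by at most $\sqrt\eta$, and contributes $O(\eta)$.
- Changing $\gamma_i$ contributes $O\big(\sum_iC_{ii}\|\gamma_i-\xi_i\|^2\big)=O(\eta)$.

Item 4 now follows from (4). ∎

**Lemma 3.** *Fix a pair of profiles and $\eta\in(0,1)$. Put $T_0=\mu\mu'^\top$, $T_1=\tau\tau'^\top$, and $T_k=0$ for $k\ge2$. There is a finitely supported distribution on rules consisting of step functions, which we call the table, such that*

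$$
\sum_{k\ge0}(1-\eta)^k\sum_{a,b}\Big|\big(\mathbb E\,R_k(f,g)-\alpha_\star T_k\big)_{ab}\Big|\le\eta .
$$

*Proof.* Every rule has $|R_k(f,g)_{ab}|\le(\pi_a\pi_b')^{-1/2}$. For a large $J$, the terms with $k>J$ therefore total at most $\eta/2$.

The point $\alpha_\star(T_0,\dots,T_J)$ lies in the closed convex hull of the points $(R_0,\dots,R_J)(f,g)$. Otherwise a separating functional would be a test with $\alpha_\star\mathsf H>\mathsf G\ge0$, contrary to Definition 3.

Approximate this point by a finite convex combination, adding unused coordinates to obtain a common $d$. A sparse function is an $L^2$ limit of sparse step functions: shrink its support slightly, approximate by finitely many boxes, and rescale. Each $R_k$ is continuous in $L^2$, which completes the proof. ∎

**Proof of Theorem 1.** Assume $A\ne0$. Fix a small $\eta$ and store a table for every pair of profiles in Lemma 2. Let $L\ge1$ bound the absolute values of all functions in these tables, and put $p_0=\sqrt\eta/(2L^2)$. Constants $\kappa\le\eta$ and $m_0$ are chosen below.

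If $\min(m,n)<m_0$, then $A$ has constant rank. SpanCCA at full rank returns $\mathrm{OPT}-\eta\sigma_1$ in polynomial time, which suffices by (2). So assume $m,n\ge m_0$.

Consider one round. For the analysis, put $\tilde v_j=\sqrt{\omega_j}\,g(a_j,G\xi_j)$.

*Expected value.* Mehler's formula gives

$$
\mathbb E[\tilde u_i\tilde v_j]=\sqrt{\omega_i\omega_j}\sum_{k\ge0}\mathbb E\,R_k(f,g)_{a_ia_j}\,\langle\xi_i,\xi_j\rangle^k .
$$

Apply (4) to the vectors $\sqrt{\omega_i}(\xi_i^\circ)^{\otimes k}$. For each $k,a,b$,

$$
\Big|\sum_{a_i=a,\ a_j=b}A_{ij}\sqrt{\omega_i\omega_j}\,\langle\xi_i,\xi_j\rangle^k\Big|\le(1-\eta)^k\sigma_1 .
$$

Lemma 3 and item 4 of Lemma 2 now give

$$
V:=\mathbb E[\tilde u^\top A\tilde v]\ge\alpha_\star\mathrm{OPT}-O(\sqrt\eta)\sigma_1 .
$$

*Norms.* By item 1, $\mathbb E\|\tilde u\|^2\le1$ and $\mathbb E\|\tilde v\|^2\le1$. Hence $\mathbb E\|\tilde u\|\|\tilde v\|\le1$. Both norms are always at most $L$.

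*Supports.* Condition on the rule. By item 1, $\|\tilde u\|_0/m$ has mean at most $\delta_x/(1-2\eta)\le(1+3\eta)\delta_x$. By Mehler's formula, the events $\tilde u_i\ne0$ and $\tilde u_{i'}\ne0$ have covariance at most $|\langle\xi_i,\xi_{i'}\rangle|$. So item 2 bounds the variance of $\|\tilde u\|_0/m$ by $1/m+\kappa/\eta$.

Take $\kappa$ small and $m_0$ large. By Chebyshev's inequality, with probability at least $1-p_0$,

$$
\|\tilde u\|_0\le(1+4\eta)s_x,\qquad\|\tilde v\|_0\le(1+4\eta)s_y .
$$

In that event, discarding the smallest excess entries removes at most a fraction $4\eta$ of each squared norm. The value $Y\ge0$ of the round therefore satisfies

$$
\tilde u^\top A\tilde v\le(Y+4\sqrt\eta\,\sigma_1)\|\tilde u\|\|\tilde v\| .
$$

*Conclusion.* Let $y=V-6\sqrt\eta\,\sigma_1$. We claim that $\Pr[Y\ge y]\ge p_0$. This is clear if $y\le0$. If $y>0$ and the claim fails, then

$$
V\le y+4\sqrt\eta\,\sigma_1+2p_0L^2\sigma_1=V-\sqrt\eta\,\sigma_1,
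$$

a contradiction. Thus $T=\lceil2/p_0\rceil$ rounds find value $\alpha_\star\mathrm{OPT}-O(\sqrt\eta)\sigma_1$ with probability at least $2/3$. By (2), a small enough $\eta$ proves the theorem. ∎

## 3 Beyond Sparse PCA: The Size of the Threshold

Let $g$ be a standard Gaussian variable. Define $t_\lambda$ by $\Pr[|g|\ge t_\lambda]=\lambda$, and put

$$
\beta(\lambda)=\mathbb E\big[g^2\,\mathbf 1\{|g|\ge t_\lambda\}\big].
$$

This is the share of the squared norm of a long Gaussian vector that survives thresholding. Transposing if necessary, assume $\delta_x\le\delta_y$, and write $\beta=\beta(\delta_x)$. Both theorems of this section are proved in Appendix B.

**Theorem 3.** *The threshold satisfies*

$$
\tfrac12\sqrt{\delta\ln(e/\delta)}\ \le\ \sqrt{\frac{\delta_y\,\beta}{1+\beta}}\ \le\ \alpha_\star\ \le\ \sqrt{2e\,\delta\ln(e/\delta)} .
$$

The lower bound can be reached without convex programming. If the spectrum decays, subspace search succeeds. If it does not, the leading subspace has large dimension, and a random vector in it loses no more to thresholding than a Gaussian vector does.

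**Theorem 4.** *For every $\epsilon>0$ there are constants $r,T$, independent of $A$, with the following property. Run $T$ rounds of SpanCCA at rank $r$ with no sparsity constraint on $v$. Keep its vector $u$ and set $v=\mathsf P_{\mathcal V}(A^\top u)$. This algorithm has ratio $\sqrt{\delta_y\beta/(1+\beta)}-\epsilon$.*

Since $2\sqrt{2e}<5$, this algorithm is within a factor $5$ of $\alpha_\star$ for small $\epsilon$.

Sparse PCA on the matrix $AA^\top$ is the square of problem (1) with $\delta_y=1$. By Theorem 4, sparse PCA at fraction $\lambda$ admits every ratio below

$$
\frac{\beta(\lambda)}{1+\beta(\lambda)}=(2+o(1))\,\lambda\ln(1/\lambda).
$$

In contrast, $\alpha_\star(\lambda,\lambda)=\Theta(\lambda\sqrt{\ln(1/\lambda)})$. The separation is already visible at $\lambda=1\%$. There sparse PCA admits ratio $0.077$, while under randomized ETH sparse CCA does not admit $0.075$.

## 4 Discussion

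Under randomized ETH, the best polynomial-time ratio for sparse diagonal CCA at fixed sparsity fractions is $\alpha_\star$. RoundCCA serves to locate this threshold. Its constants are far too large for practical use, and we report no experiments. The algorithm of Theorem 4 is much simpler and loses only a constant factor.

As with Grothendieck's constant, we have no closed form for $\alpha_\star$. Our lower bound also uses ETH and does not establish NP-hardness. ETH enters only through the product-state problem below, so NP-hardness of that problem would give NP-hardness here under randomized reductions. Constraints that depend on the positions of the variables, such as connectivity in a graph, remain open.

## References

- Aaronson, S., Beigi, S., Drucker, A., Fefferman, B., and Shor, P. The power of unentanglement. *Theory of Computing*, 2009.
- Asteris, M., Kyrillidis, A., Koyejo, O., and Poldrack, R. A simple and provable algorithm for sparse diagonal CCA. *ICML*, 2016.
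- Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.
- Bhattiprolu, V., Lee, E., and Naor, A. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.
- Briët, J., Regev, O., and Saket, R. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
- Chan, S. O., Papailiopoulos, D., and Rubinstein, A. On the approximability of sparse PCA. *COLT*, 2016.
- De, A. and Servedio, R. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.
- Gao, C., Ma, Z., and Zhou, H. Sparse CCA: Adaptive estimation and computational barriers. *Annals of Statistics*, 2017.
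- Ghoshal, S. and Lee, E. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. *FOCS*, 2023.
- Harrow, A. and Montanaro, A. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 2013.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Law, C. K. Quantum entanglement as an interpretation of bosonic character in composite two-particle systems. *Physical Review A*, 2005.
- Li, Y. and Xie, W. Beyond symmetry: Best submatrix selection for the sparse truncated SVD. arXiv:2105.03179, 2021.
- Naor, A. and Regev, O. Krivine schemes are optimal. *Proceedings of the AMS*, 2014.
- Nualart, D. and Peccati, G. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 2005.
- Raghavendra, P. and Steurer, D. Towards computing the Grothendieck constant. *SODA*, 2009.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
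- Tang, R., Han, Y., and Zhang, A. R. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.
- Witten, D., Tibshirani, R., and Hastie, T. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics*, 2009.

## A Hardness

We turn any test into a family of matrices for which it is hard to tell whether OPT is at least about $\mathsf H$ or at most about $\mathsf G$. We write $d_W(h,h')$ for the quadratic Wasserstein distance between the laws of $h$ and $h'$.

### A.1 The source problem

We use the following result of Harrow and Montanaro (2013), which builds on Aaronson et al. (2009).

**Theorem 5 (Harrow–Montanaro).** *Fix $\zeta_0>0$. A 3-SAT formula with $\ell$ clauses can be converted, in time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$, into an operator $0\preceq M\preceq \mathrm{Id}$ on $\mathbb C^d\otimes\mathbb C^d$ with the following property. The maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$ is $1$ if the formula is satisfiable, and at most $\zeta_0$ otherwise.*

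Call a space $W$ of real symmetric tensors of order $k$ *$\zeta$-entangled* if

$$
|\langle t,t'\otimes t''\rangle|\le\zeta\|t\|\|t'\|\|t''\|
$$

for all $t\in W$ and all tensors $t',t''$ of positive orders summing to $k$. The norms are Euclidean. By the symmetry of $t$, the bound then holds for every split of the $k$ positions. For $k=1$ the condition is vacuous.

**Lemma 4.** *Fix $K$ and $\zeta>0$. In time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$ one can construct a Euclidean space $E$ and spaces $W_k\subseteq E^{\otimes k}$ of symmetric tensors, for $1\le k\le K$, such that:*

- *If the formula is satisfiable, some unit $z\in E$ has $z^{\otimes k}\in W_k$ for all $k$.*
- *Otherwise every $W_k$ is $\zeta$-entangled.*

*Proof.* Apply Theorem 5 with $\zeta_0=\zeta^2/2$. Let $P\preceq2M$ be the projection onto the eigenspaces of $M$ with eigenvalue at least $1/2$.

Let $E_1,E_2$ be copies of the real space of Hermitian $d\times d$ matrices. Identify $E=E_1\otimes E_2$ with the Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$. The map $Q(Z)=PZP$ is an orthogonal projection on $E$.

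In the satisfiable case, $Q$ fixes $z=xx^*\otimes yy^*$ for the optimal $x,y$. In the other case, diagonalizing $X$ and $Y$ gives

$$
\|Q(X\otimes Y)\|^2\le\operatorname{tr}\big(P(X^2\otimes Y^2)\big)\le\zeta^2\|X\|^2\|Y\|^2 .
$$

Let $W_1=E$. For $k\ge2$, let $Q_k$ apply $Q$ to the $E_1$ part of the first factor of $E^{\otimes k}$ and the $E_2$ part of the last factor. Let $W_k$ be the space of symmetric tensors fixed by $Q_k$. In the satisfiable case it contains $z^{\otimes k}$.

In the other case, write $t'=\sum_iX_i\otimes e_i$ and $t''=\sum_je'_j\otimes Y_j$, using orthonormal bases for the factors on which $Q_k$ does not act. Then

$$
\|Q_k(t'\otimes t'')\|^2=\sum_{i,j}\|Q(X_i\otimes Y_j)\|^2\le\zeta^2\|t'\|^2\|t''\|^2 .
$$

Since $Q_kt=t$ for $t\in W_k$, the claim follows. ∎

### A.2 An isometry that nearly preserves laws

For a symmetric tensor $t$ of order $k$ over $\mathbb R^D$, put

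$$
D_t=\langle t,\nabla_y^k\rangle/\sqrt{k!},\qquad \mathcal I(t)=D_t^*1,
$$

where adjoints refer to the Gaussian measure. We use three standard facts (Janson, 1997).

- The map $t\mapsto \mathcal I(t)$ is an isometry onto the Hermite polynomials of degree $k$. In particular, $D_t\mathcal I(t')=\langle t,t'\rangle$ when the orders agree.
- A polynomial $F$ of degree at most $\Delta$ has $\mathbb E\|\nabla^lF\|^2\le\Delta^l\|F\|_2^2$.
- Such a polynomial, even if vector-valued, has $\|F\|_p\le(p-1)^{\Delta/2}\|F\|_2$ for $p\ge2$.

**Lemma 5.** *For all $J,K\ge1$ and $\eta>0$ there is $\zeta>0$ with the following property. Let $t_1,\dots,t_N$ be symmetric tensors over $\mathbb R^D$ of orders $k_i\in\{1,\dots,K\}$, such that those of equal order are orthonormal. Let $x\in\mathbb R^N$ and $y\in\mathbb R^D$ be independent standard Gaussian vectors.*

*In time polynomial in $N+D$ one can construct a linear $L^2$-isometry $U$, from polynomials of degree at most $J$ in $x$ to polynomials of degree at most $JK$ in $(x,y)$, such that*

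$$
U1=1,\qquad Ux_i=\mathcal I(t_i)(y).
$$

*If the tensors of each order span a $\zeta$-entangled space, then also*

$$
d_W(UF,F)\le\eta\|F\|_2\quad\text{for every }F .
$$

*Proof.* **Construction.** Give $x_i$ weight $k_i$, and give each coordinate of $y$ weight $1$. Let $\mathcal P$ be the space of polynomials of weighted degree at most $JK$. It has polynomial dimension and contains the domain of $U$. With $\partial_i=\partial/\partial x_i$, define

$$
L_k=\sum_{i:\,k_i=k}\big(D_{t_i}^*\partial_i-\partial_i^*D_{t_i}\big).
$$

This operator is antisymmetric. It maps $\mathcal P$ to itself, since each term lowers the weighted degree by $k$ and then raises it by at most $k$. Thus $U_k=\exp(\frac\pi2L_k)$ is orthogonal on $\mathcal P$. Put $U=U_K\cdots U_1$.

Every $L_k$ kills constants. Let $h_i=\mathcal I(t_i)$. For $k=k_i$ we have $L_kx_i=h_i$ and $L_kh_i=-x_i$, so $U_kx_i=h_i$. For $k<k_i$ we have $L_kx_i=0$, and for $k>k_i$ we have $L_kh_i=0$. Hence $Ux_i=h_i$.

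**Laws.** Let $F\in\mathcal P$ have norm $1$. Let $s$ be real and put $\psi=e^{\mathrm isF}$. Integration by parts gives

$$
\mathbb E[(L_kF)\psi]=\sum_{i:\,k_i=k}\mathbb E\big[\partial_iF\cdot D_{t_i}\psi-D_{t_i}F\cdot\partial_i\psi\big]. \tag{5}
$$

We have $\partial_i\psi=\mathrm is\,\psi\,\partial_iF$. The higher-order chain rule gives

$$
\nabla_y^k\psi=\psi\sum_{\mathcal S}(\mathrm is)^{|\mathcal S|}\bigotimes_{S\in\mathcal S}\nabla_y^{|S|}F,
$$

where $\mathcal S$ ranges over the partitions of the $k$ tensor positions.

The partition with one block cancels the second term of (5) exactly. Every other partition gives a tensor that is a product across a nontrivial split. In (5) this product is paired with $\sum_{i:\,k_i=k}(\partial_iF)\,t_i$. At each point $(x,y)$, the latter tensor lies in the $\zeta$-entangled space and has norm at most $\|\nabla_xF\|$. Therefore

$$
|\mathbb E[(L_kF)\psi]|\le\zeta\sum_{|\mathcal S|\ge2}|s|^{|\mathcal S|}\,\mathbb E\Big[\|\nabla_xF\|\prod_{S\in\mathcal S}\|\nabla_y^{|S|}F\|\Big]\le C\zeta(1+|s|)^K .
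$$

By Hölder's inequality and the facts above, $C$ depends only on $J$ and $K$.

For $F_\theta=e^{\theta L_k}F$, which again has norm $1$,

$$
\frac{d}{d\theta}\,\mathbb Ee^{\mathrm isF_\theta}=\mathrm is\,\mathbb E\big[(L_kF_\theta)e^{\mathrm isF_\theta}\big].
$$

Integrating along the $K$ rotations gives

$$
|\mathbb Ee^{\mathrm isUF}-\mathbb Ee^{\mathrm isF}|\le C'\zeta(1+|s|)^{K+1}\qquad\text{for all }s,
$$

where $C'$ depends only on $J$ and $K$. Both variables have fourth moment at most $9^{JK}$. By Lemma 7, $d_W(UF,F)\to0$ as $\zeta\to0$, uniformly in $F$, the tensors and the dimensions. ∎

### A.3 Proof of Theorem 2

Choose a test with $\mathsf H>0$ and $\mathsf G<(\alpha_\star+\epsilon/2)\mathsf H$. The value $\mathsf G$ does not depend on the numbers $p_a$, and $\mathsf H$ is continuous in them. We may therefore assume, on both sides, that all $p_a$ lie in $(0,1)$ and are multiples of $1/q$ for one integer $q$.

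Let $\eta>0$ be small. Constants in $O(\cdot)$ below depend only on the test and on $\delta_x,\delta_y$.

**Encoding the types.** For a type $a$ of either side, define a function on Gaussian space $\mathbb R^q$ by

$$
\phi_a(w)=\frac{\mathbf 1\{\arg\max_lw_l\le p_aq\}-p_a}{\sqrt{p_a(1-p_a)}} .
$$

It has mean $0$ and norm $1$, and

$$
\mu_a+\tau_a\phi_a=\frac{\rho_a}{\sqrt{p_a}}\,\mathbf 1\{\arg\max_l w_l\le p_aq\}. \tag{6}
$$

As a function on $\Omega\times\mathbb R^q$, (6) is $\delta_x$-sparse. The analogous function for the columns is $\delta_y$-sparse.

The numbers $b_k=\|\Pi_k\phi_a\|_2$ do not depend on $a$. To see this, consider the quadratic form $c\mapsto\|\Pi_k(c_{\arg\max w})\|_2^2$ on $\mathbb R^q$. It is invariant under permutations. On vectors with zero sum it is therefore a multiple of $\|c\|^2$.

Write $\Pi_k\phi_a=b_k\,\mathcal I(c_{a,k})$ with unit symmetric tensors $c_{a,k}$. Choose $K$ so that $\sum_{k>K}b_k^2\le\eta^2$. Take $\zeta$ from Lemma 5, and apply Lemma 4 to the given formula.

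**The matrix.** Let $w_1,\dots,w_N$ be the union of orthonormal bases of $W_1,\dots,W_K$, and let $k_i$ be the order of $w_i$. For each type $a$, apply Lemma 5 to the tensors $c_{a,k_i}\otimes w_i$, regarded as symmetric tensors over $\mathbb R^q\otimes E$. Call the resulting isometry $U_a$.

Let $\mathcal F$ be the space of functions $F(a,x)$ on $\Omega\times\mathbb R^N$ that are polynomials of degree at most $J$ in $x$. Define an isometry on $\mathcal F$ by $(UF)(a,\cdot)=U_aF(a,\cdot)$. Its image satisfies

$$
\|h\|_4\le3^{JK/2}(\min_a\pi_a)^{-1/4}\|h\|_2 .
$$

Draw $m$ independent samples of $(a,x,y)$, and let $SF\in\mathbb R^m$ list the values of $UF$ at these samples. We equip $\mathbb R^m$ with the $L^2$ norm of the uniform probability measure, which only rescales the coordinates. By Lemma 8, we can take $m$ polynomial in $\dim E$, with $\delta_xm$ an integer, so that with probability at least $0.99$,

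$$
d_W(SF,UF)\le\eta\|F\|_2\qquad\text{for all }F\in\mathcal F. \tag{7}
$$

In particular $\|S^*S-\mathrm{Id}\|\le3\eta$. Construct $S'$ for the columns in the same way, and assume that both samples succeed. Define $A$ by

$$
\langle u,Av\rangle=\mathsf B(S^*u,\,S'^*v).
$$

**Satisfiable formulas.** Let $z$ be as in Lemma 4, and put $\theta_i=b_{k_i}\langle w_i,z^{\otimes k_i}\rangle$. Then $1-\eta^2\le\|\theta\|^2\le1$. Regard $y$ as a matrix with $q$ rows, so that $yz$ is a standard Gaussian vector in $\mathbb R^q$. We have

$$
U_a\langle\theta,x\rangle=\sum_{k\le K}b_k\,\mathcal I(c_{a,k}\otimes z^{\otimes k})(y)=\sum_{k\le K}(\Pi_k\phi_a)(yz).
$$

Set $F_\star(a,x)=\mu_a+\tau_a\langle\theta,x\rangle$. By (6), $UF_\star$ is within $\eta$ in $L^2$ of a $\delta_x$-sparse function. Let $u$ keep the $s_x$ entries of $SF_\star$ of largest magnitude. With the norm $N_\lambda$ of Lemma 6, inequality (7) gives

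$$
\|SF_\star-u\|_2^2=\|SF_\star\|_2^2-N_{\delta_x}(SF_\star)^2=O(\eta).
$$

Thus $\|u\|_2\le1+\eta$ and $\|S^*u-F_\star\|_2=O(\sqrt\eta)$. Define $F_\star'$ and $v$ for the columns with the same $\theta$. Since

$$
\mathsf B(F_\star,F_\star')=\mu^\top\Lambda_0\mu'+\|\theta\|^2\,\tau^\top\Lambda_1\tau',
$$

we obtain $\mathrm{OPT}\ge\mathsf H-O(\sqrt\eta)$.

**Unsatisfiable formulas.** Each space $c_{a,k}\otimes W_k$ is $\zeta$-entangled. Indeed, a matrix flattening of $c_{a,k}\otimes w$ is the Kronecker product of the two flattenings, and so has operator norm at most $\zeta\|w\|$.

Lemma 5, applied to each type, gives $d_W(UF,F)\le\eta\|F\|_2$ for all $F\in\mathcal F$. Put $c=1+2\eta/\sqrt\delta$. By (7) and Lemma 6, every feasible $u$ and every $F\in\mathcal F$ satisfy

$$
\langle S^*u,F\rangle\le N_{\delta_x}(SF)\le N_{\delta_x}(F)+2\eta\|F\|_2\le c\,N_{\delta_x}(F)=c\sup_f\langle\Pi_{\le J}f,F\rangle .
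$$

The supremum is over $\delta_x$-sparse functions $f$ on $\Omega\times\mathbb R^N$. By separation in the finite-dimensional space $\mathcal F$, the vector $S^*u/c$ lies in the closed convex hull of the functions $\Pi_{\le J}f$. The same holds for the columns. The form $\mathsf B$ is bilinear and ignores degrees above $J$, so $\mathrm{OPT}\le c^2\mathsf G$.

**Conclusion.** For small $\eta$,

$$
c^2\mathsf G<(\alpha_\star+\epsilon)\big(\mathsf H-O(\sqrt\eta)\big).
$$

A polynomial-time algorithm with ratio $\alpha_\star+\epsilon$ would thus decide 3-SAT with bounded error in time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$. This contradicts randomized ETH. ∎

## B Proofs

### Proof of Theorem 3

**Upper bound.** Beckner (1975) proved that for $0<\theta<1$ and $p=1+\theta^2$, the operator $\sum_k(\mathrm i\theta)^k\Pi_k$ is a contraction from Gaussian $L^p$ to $L^{p/(p-1)}$ in every dimension. A $\lambda$-sparse function has $\|f\|_p\le\lambda^{1/p-1/2}$ by Hölder's inequality. So, with one type on each side, every rule satisfies

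$$
\Big|\sum_k(\mathrm i\theta)^k\langle f,\Pi_kg\rangle\Big|\le\|f\|_p\|g\|_p\le\delta^{1/p-1/2}\le\delta^{1/2-\theta^2}.
$$

Give both types $\rho_a=1$ and $p_a=0$, and take $\Lambda_k=\operatorname{Im}\big((\mathrm i\theta)^k\big)/\theta$ for $k\le J$. This test has $\mathsf H=1$ and $\mathsf G\le\theta^{-1}\delta^{1/2-\theta^2}+\theta^J$. Let $J\to\infty$ and choose $\theta^2=1/(2\ln(e/\delta))$. Then $\delta^{-\theta^2}\le\sqrt e$, which gives the bound.

**Lower bound.** Fix a test. For a $\delta_x$-sparse $f$, apply Lemma 6 to the function that represents the functional $g\mapsto\mathsf B(f,g)$. This gives

$$
\mathsf B(f,g)\le\mathsf G\,\|g\|_2/\sqrt{\delta_y}\qquad\text{for all }g\in L^2 .
$$

We use this twice, with $d=1$.

First, let $f(a,\cdot)$ equal $\rho_a/\sqrt{p_a}$ on a set of measure $p_a$ and vanish elsewhere. Let $g(b,x)=\mu_b'$. Then $\mathsf B(f,g)=\mu^\top\Lambda_0\mu'$.

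Second, let $f(a,x)=\tau_ax\mathbf 1\{|x|\ge t_{\delta_x}\}/\sqrt\beta$ and $g(b,x)=\tau_b'x$. Then $\mathsf B(f,g)=\sqrt\beta\,\tau^\top\Lambda_1\tau'$.

In $L^2(\pi')$ we have $\|\mu'\|_2^2+\|\tau'\|_2^2\le1$. The Cauchy–Schwarz inequality yields

$$
\mathsf H\le\frac{\mathsf G}{\sqrt{\delta_y}}\Big(\|\mu'\|_2+\frac{\|\tau'\|_2}{\sqrt\beta}\Big)\le\mathsf G\sqrt{\frac{1+\beta}{\delta_y\beta}} .
$$

**The first inequality.** For independent standard Gaussians, $(g_1^2+g_2^2)/2$ is exponential with mean $1$. Its integral over its upper tail of probability $\lambda$ is $\lambda\ln(e/\lambda)$. The integral of each $g_i^2$ over that event is at most $\beta(\lambda)$. Hence $\beta\ge\delta_x\ln(e/\delta_x)$. Finally, $\beta\le1$, and $\ln(e/\delta)\le2\ln(e/\delta_x)$ because $\delta\ge\delta_x^2$. ∎

### Proof of Theorem 4

Let $B=U\Sigma V^\top$ be the rank-$r$ truncation of $A$, or $A$ itself if its rank is smaller. Put $b=\max_{u\in\mathcal U}\|B^\top u\|$.

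By Theorem 2 of Asteris et al. (2016), applied to $B$, one-sided SpanCCA finds $u\in\mathcal U$ with $\|B^\top u\|\ge(1-\eta)b$. The number of rounds needed for success probability $2/3$ depends only on $r$ and $\eta$. Our output has value at least

$$
\sqrt{\delta_y}\,\|A^\top u\|\ge\sqrt{\delta_y}(1-\eta)b .
$$

Also $\mathrm{OPT}^2\le b^2+\sigma_{r+1}^2$. We may assume $\sigma_{r+1}>0$, since otherwise we are done. It then suffices to show that $b^2\ge(\beta-2\eta)\sigma_r^2$ when $r$ is large.

Let $c$ be standard Gaussian in $\mathbb R^r$, and put $a=Uc/\sqrt r$. The variances $w_i$ of the entries of $a$ sum to $1$. Let $S$ be the set of indices with $w_i\ge\eta/m$ and $|a_i|\ge t_{\delta_x}\sqrt{w_i}$. Then

$$
\mathbb E\|a_S\|^2\ge(1-\eta)\beta,\qquad\mathbb E|S|\le s_x .
$$

When $w_i,w_{i'}\ge\eta/m$, the correlation of $a_i$ and $a_{i'}$ has magnitude at most $m|(UU^\top)_{ii'}|/(\eta r)$. Mehler's formula therefore gives

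$$
\operatorname{Var}(|S|/m)\le\frac{\|UU^\top\|_F}{\eta r}=\frac1{\eta\sqrt r}.
$$

Reducing $S$ to its $s_x$ largest entries loses at most $\|a\|^2(|S|-s_x)_+/s_x$ of squared norm. Since $\mathbb E\|a\|^4\le3$, the expected loss is at most $\eta$ for large $r$. Thus

$$
\beta-2\eta\le\mathbb E\max_{u\in\mathcal U}\langle u,a\rangle^2\le\max_{u\in\mathcal U}\|U^\top u\|^2\le b^2/\sigma_r^2 .
$$

Taking $\eta$ small completes the proof. ∎

## C Auxiliary Lemmata

For a square-integrable random variable $h$, define

$$
N_\lambda(h)=\sup\big\{\mathbb E[\chi h^2]^{1/2}:\ 0\le\chi\le1,\ \mathbb E\chi\le\lambda\big\}.
$$

**Lemma 6.** *The norm $N_\lambda(h)$ depends only on the law of $h$, and*

$$
\sqrt\lambda\,\|h\|_2\le N_\lambda(h)\le\|h\|_2,\qquad|N_\lambda(h)-N_\lambda(h')|\le d_W(h,h').
$$

*On an atomless space, or on $m$ equally likely points with $\lambda m$ an integer, $N_\lambda(h)$ is the supremum of $\mathbb E[fh]$ over $\lambda$-sparse $f$.*

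*Proof.* Replacing $\chi$ by $\mathbb E[\chi\mid h]$ shows that only the law matters. The choice $\chi=\lambda$ gives the lower bound, and $\chi\le1$ gives the upper bound. As a supremum of seminorms, $N_\lambda$ satisfies the triangle inequality. Applying it to a coupling of $h$ and $h'$ gives the Lipschitz bound.

On the stated spaces, the supremum is attained by the indicator of a set on which $|h|$ is largest. The last claim then follows from the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *Let $h_j$ have uniformly bounded fourth moments, and suppose $\mathbb Eh_j^2-\mathbb E(h_j')^2\to0$. Assume either that the difference of their characteristic functions tends to zero pointwise, or that the difference of their distribution functions tends to zero uniformly. Then $d_W(h_j,h_j')\to0$.*

*Proof.* Convergence in $d_W$ is equivalent to weak convergence together with convergence of second moments. By the moment bound, every subsequence has a further subsequence along which $h_j$ converges in $d_W$. Under either assumption, $h_j'$ has the same weak limit and the same limiting second moment. ∎

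**Lemma 8.** *Let $\mathcal H$ be an $M$-dimensional space of random variables, each satisfying $\|h\|_4\le C\|h\|_2$. For every $\eta>0$ there is $C'=C'(C,\eta)$ with the following property. Given $m\ge C'M^2$ independent samples, with probability at least $0.99$, the empirical law of every $h\in\mathcal H$ is within $\eta\|h\|_2$ of its true law in $d_W$.*

*Proof.* The sets $\{h\le t\}$ form a class of VC dimension at most $M+1$. By the Vapnik–Chervonenkis theorem, all empirical distribution functions are uniformly close to the true ones when $C'$ is large, with probability close to $1$.

The empirical Gram matrix $\hat\Gamma$ of an orthonormal basis of $\mathcal H$ satisfies $\mathbb E\|\hat\Gamma-\mathrm{Id}\|_F^2\le C^4M^2/m$. By Markov's inequality, the empirical second moments of all unit $h$ are also uniformly close to $1$.

Both errors tend to zero as $C'\to\infty$, uniformly in $M$ and $\mathcal H$. Lemma 7 completes the proof. ∎
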